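\documentclass[conference,a4paper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Rna}{R^{\mathrm{na}}}
\newcommand{\Rop}{R^{\mathrm{op}}}
\newcommand{\Rsim}{R^{\mathrm{sim}}}

\title{Residual Information and the One-Shot Gap of Sequential Lossy Compression With Conditional Perception}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we tighten the one-shot bounds for sequential lossy compression with prefix-free messages, unlimited common randomness and causal conditional perception. For Markov sources, Stavrou and He showed that the minimum rate exceeds the nonanticipative rate-distortion-perception function (NRDPF) $R$ by at most $\log_2(R+3.4)+2$ bits per frame. For arbitrary sources, we reproduce exactly any causal test channel of directed information $I<\infty$ per frame, with an excess of at most $\log_2(J+1)+2.53$ bits. Here $J\le I$ is what remains of $I$ after conditioning on a posterior sample of the source sequence. A second code has excess at most $\log_2(\min\{I,eJ\}+A)+0.10996$, where $A$ is an absolute constant that we do not compute. At every horizon, this bound fails for all $A$ if $0.10996$ is replaced by $0.10994$. Finally, let the distortion be a power $s\ge1$ of a metric, with positive budgets, and let the source alphabet have doubling dimension $k$ and lie in the reconstruction alphabet. Then the gap to the NRDPF is at most $\log_2(k+1)+4.7$ bits, at every finite rate and for every perception divergence.
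\end{abstract}

\section{Introduction}

A low-latency video coder must describe each frame before it sees the next, and its output should be realistic as well as accurate. The rate-distortion-perception framework \cite{blau} expresses realism as a constraint on distributions, and it was carried over to sequential coding in \cite{saleh}. Since frames cannot be grouped into blocks, the overhead of one-shot coding is paid at every frame. Its size determines how well nonanticipative information quantities \cite{gorbunov} predict the rates of actual codes.

Stavrou and He \cite{sh} introduced a perception criterion conditioned on the reconstruction history. For first-order Markov sources, they proved that the operational rate $\Rop$ and the NRDPF $\Rna$ satisfy
\begin{equation}
\Rna\le\Rop\le\Rna+\log_2(\Rna+3.4)+2. \label{eq:sh}
\end{equation}
Their code applies the strong functional-representation lemma (SFRL) \cite{lieg,lilayer} separately to each frame, as does the control scheme of \cite{atay}. Without perception constraints, gaps that depend on the frame dimension $p$ are also known under squared error. Dithered scalar quantization loses $O(p)$ bits \cite{ziv,zf,soc}, and lattice quantization loses $O(\log p)$ bits for linear systems at high resolution \cite{kh}.

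Recently, the cost of simulating a single channel was characterized up to a constant by the functional information \cite{hill,flamich}, and Li \cite{liopt} found the optimal constant in the entropy form of the SFRL. Used frame by frame with a Shannon code, Li's lemma lowers the gap in \eqref{eq:sh} to $\log_2(\Rna+4)+1.24$, and to $\log_2\Rna+1.082$ at high rate. To our knowledge, these are the best general bounds in terms of $\Rna$. They leave two questions. The first is whether a sequential code can do better than a sequence of one-shot codes. The second is the best constant for codeword lengths, which must be integers.

{\bf Contributions.} For sources with arbitrary memory and unlimited common randomness, we
(i) reproduce any causal test channel of finite directed information exactly, with an excess that is logarithmic in a \emph{residual information} $J$. This quantity never exceeds the directed information and may stay bounded while the latter grows. We
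(ii) lower the high-rate constant from $1.082$ to $0.10996$, and show that $0.10994$ is impossible at any horizon. Under the assumptions on metric distortions in Section~\ref{sec:metric}, we
(iii) bound the gap by $\log_2(k+1)+4.7$, where $k$ is the doubling dimension of the source alphabet. This bound does not depend on the rate, the horizon or the perception divergence, and it is tight up to an additive constant even at perfect realism.

\section{Problem statement}

The frames $X^n=(X_0,\ldots,X_n)$ have an arbitrary joint distribution. The source alphabets $\mathcal X_t$ and reconstruction alphabets $\hat{\mathcal X}_t$ are standard Borel. We write $\log=\log_2$, measure information in bits, put $x_\pm=\max\{\pm x,0\}$, and denote Euler's constant by $\gamma$.

\textbf{Sequential operation.} We use the model of \cite{sh}. The terminals share a random variable $K$ independent of $X^n$. At time $t$, the encoder has seen $X^t$ and sends a binary word $M_t$ from a prefix-free codebook determined by $(M^{t-1},K)$. The decoder then forms $\hat X_t$ from $(M^t,K)$. Both may randomize privately. For a distortion measure $d\ge0$, a divergence $\mathsf D$, and budgets $D_t>0$ and $P_t\ge0$, we require for all $t$
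\begin{align}
\E[d(X_t,\hat X_t)]&\le D_t, \label{eq:dist}\\
\E\big[\mathsf D\big(P_{X_t|\hat X^{t-1}},P_{\hat X_t|\hat X^{t-1}}\big)\big]&\le P_t. \label{eq:perc}
\end{align}
\emph{Perfect realism} means that the two conditional laws in \eqref{eq:perc} coincide.

\textbf{Operational and information-theoretic sum-rates.} The rate of a code is $\frac1{n+1}\sum_t\E[\ell(M_t)]$, where $\ell$ denotes length. A causal test channel is a product $Q=\prod_tQ_{\hat X_t|X^t,\hat X^{t-1}}$. Its directed information per frame is
\[
I(Q)\triangleq\frac{\sum_tI(X^t;\hat X_t|\hat X^{t-1})}{n+1}=\frac{I(X^n;\hat X^n)}{n+1}.
\]
Let $\Rsim(Q)$ be the infimum of the rates of codes for which $(X^n,\hat X^n)$ has exactly the law $P_{X^n}Q$. Let $\mathcal Q$ be the set of causal test channels satisfying \eqref{eq:dist} and \eqref{eq:perc}. Every code induces a causal test channel, so the operational rate and the NRDPF of \cite{sh} are
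\[
\Rop=\inf_{Q\in\mathcal Q}\Rsim(Q),\qquad \Rna=\inf_{Q\in\mathcal Q}I(Q).
\]
The converse $\Rna\le\Rop$ of \cite{sh} needs no Markov property, since $\sum_t\E[\ell(M_t)]\ge H(M^n|K)\ge I(X^n;\hat X^n)$.

\textbf{Residual information.} Given the entire sequence $\hat X^n$, draw $\bar X^n$ from $P_{X^n|\hat X^n}$, conditionally independently of $X^n$. When $I(Q)<\infty$, define
\begin{equation}
J(Q)\triangleq\frac{I(X^n;\hat X^n|\bar X^n)}{n+1}=I(Q)-\frac{I(X^n;\bar X^n)}{n+1}. \label{eq:J}
\end{equation}
The equality follows from the Markov chain $X^n-\hat X^n-\bar X^n$. In particular, $0\le J(Q)\le I(Q)$.

The following fact controls the rounding of lengths in both our upper and lower bounds. Call a positive density $f$ on $\mathbb R$ \emph{$\eta$-flat} if $\ln f$ is $\eta$-Lipschitz. Any mixture of translates of an $\eta$-flat density is $\eta$-flat.

\begin{proposition}[Nearly uniform fractional part]\label{prop:flat}
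Let $V$ have an $\eta$-flat density $f$, with $\eta<1$. For every $c\in\mathbb R$, the fractional part of $\log(e^V/f(V))+c$ has a density between $1/\beta(\eta)$ and $\beta(\eta)\triangleq\frac{1+\eta}{1-\eta}2^{\eta/(1-\eta)}$.
\end{proposition}
\begin{IEEEproof}
The map $z(v)=\log(e^v/f(v))+c$ is increasing and bi-Lipschitz, with $z'\ln2\in[1-\eta,1+\eta]$ almost everywhere. The density of $z(V)$ at $z(v)$ is $f(v)/z'(v)$. While $z$ crosses a unit interval, $v$ moves by at most $\ln2/(1-\eta)$. Hence, on each interval $[j,j+1)$, the essential supremum of this density is at most $\beta(\eta)$ times its essential infimum. Summing over $j\in\mathbb Z$ gives the same property for the density of the fractional part, whose average is $1$.
\end{IEEEproof}

\section{One-Shot Achievability}

Our main result involves the constant
\[
c_\star\triangleq(1-\gamma)\log e-\tfrac12=0.109948\ldots
\]

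\begin{theorem}[Operational bounds for arbitrary sources]\label{thm:main}
There is an absolute constant $A$ with the following property. For every horizon, every source and every causal test channel $Q$ with $I=I(Q)<\infty$ and $J=J(Q)$,
\begin{align}
\Rsim(Q)&\le I+\log(J+1)+2.53, \label{eq:a}\\
\Rsim(Q)&\le I+\log(\min\{I,eJ\}+A)\notag\\
&\qquad+c_\star+2\cdot10^{-6}. \label{eq:b}
\end{align}
Both right-hand sides bound $\Rop$ whenever $Q\in\mathcal Q$. In particular, if $\Rna<\infty$, then
\begin{equation}
\Rna\le\Rop\le\Rna+\log(\Rna+A)+0.10996. \label{eq:c}
\end{equation}
\end{theorem}

\begin{IEEEproof}
Write $Y_t=\hat X_t$ and $\mu_t=P_{Y_t|Y^{t-1}}$. Since $I<\infty$, the kernel $Q_{Y_t|X^t,Y^{t-1}}$ almost surely has a density $r_t(y)$ with respect to $\mu_t$. We take it jointly measurable and suppress its dependence on $(X^t,Y^{t-1})$. Without an argument, $r_t$ means $r_t(Y_t)$.

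We use the mapping theorem and Campbell's formulas \cite{last}. The latter state that the sum of an integrable $u\ge0$ over a Poisson process of intensity $\nu$ has mean $\int u\,d\nu$ and variance $\int u^2d\nu$.

\textbf{Selecting the reconstruction.} We follow \cite{lieg}. At time $t$, the terminals use $Y^{t-1}$ and fresh common randomness to generate a Poisson process $(Y_{t,i},T_{t,i})_{i\ge1}$ of intensity $\mu_t(dy)\,d\tau$, $\tau>0$. The encoder selects the point $(Y_t,T_t)$ that minimizes $T_{t,i}/r_t(Y_{t,i})$ and sends its index.

Condition on $X^n$ and on all earlier randomness. The points $(Y_{t,i},T_{t,i}/r_t(Y_{t,i}))$ with finite second coordinate form a Poisson process of intensity $r_t(y)\mu_t(dy)\,d\tau$. Its first point has an $\mathrm{Exp}(1)$ time and an independent mark of law $r_t\,d\mu_t$. By induction, $(X^n,Y^n)\sim P_{X^n}Q$ and
\begin{equation}
T_t=r_t\xi_t, \label{eq:T}
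\end{equation}
where the $\xi_t$ are i.i.d.\ $\mathrm{Exp}(1)$ and independent of $(X^n,Y^n)$.

Under the same conditioning, $(Y_t,T_t)$ has density $e^{-\tau/r_t(y)}\le1$ with respect to $\mu_t(dy)\,d\tau$. Hence, for any probability density $\phi$ with respect to $\mu_t$ that is determined by the past,
\begin{equation}
\Pr\big(T_t\le x\,\phi(Y_t)\big)\le x,\qquad x>0. \label{eq:small}
\end{equation}

\textbf{Weighting the candidates.} The decoder learns $T_t$ as well as $Y_t$, and we use both to predict later frames. Let $N_0,\ldots,N_n$ be further common randomness, i.i.d.\ with density $e^{-|x|/b}/(2b)$. The value $b=0$ means $N_t=0$. Put
\[
V_t=\ln T_t+N_t,\qquad U_t=(Y_t,V_t).
\]
Then $U^{t-1}$ is a function of $(M^{t-1},K)$. Let $g$ be the density of $\ln\xi_t+N_t$. Given $U^{t-1}$, the density of $U_t$ with respect to $\mu_t(dy)\,dv$ is
\[
f_t(y,v)=\E\big[r_t(y)\,g(v-\ln r_t(y))\,\big|\,U^{t-1}\big],
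\]
where the integrand is zero if $r_t(y)=0$. Its $y$-marginal is $\phi_t(y)=\E[r_t(y)|U^{t-1}]$. Give a candidate $(y,\tau)$ the weight
\[
w_t(y,\tau)=f_t(y,\ln\tau+N_t)/\tau .
\]
Both terminals can compute $w_t$, and
\begin{equation}
\iint w_t\,d\mu_t\,d\tau=1,\qquad w_t(y,\tau)\le\frac{\phi_t(y)\sup g}{\tau}. \label{eq:w}
\end{equation}

The ideal length of the selected point is $\lambda_t=-\log w_t(Y_t,T_t)=\log T_t-\log f_t(U_t)$. Its negative part is integrable by \eqref{eq:small} and \eqref{eq:w}. Since $\prod_t\mu_t=P_{Y^n}$, the product $\prod_tf_t(U_t)$ is the conditional density of $V^n$ given $Y^n$. With \eqref{eq:T} and $\E\ln\xi_t=-\gamma$, we obtain
\begin{equation}
\frac{\sum_t\E\lambda_t}{n+1}=I-\gamma\log e+\bar h,\qquad \bar h\triangleq\frac{h(V^n|Y^n)}{n+1}. \label{eq:ideal}
\end{equation}
The differential entropies here and below are finite, because the densities are bounded and $\E|V_t|<\infty$. Although the code is causal, $\bar h$ is conditioned on all of $Y^n$.

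\textbf{Bounding $\bar h$ by $J$.} Let $V$ have a density and distribution function $F$, and let $\bar V$ be an independent copy. Then $\Gamma=\int F(1-F)=\E(V-\bar V)_+$. Apply Gibbs' inequality with the density $F(1-F)/\Gamma$. Since $F(V)$ is uniform, this gives $h(V)\le\log(e^2\Gamma)$, which is the maximum-entropy property of the logistic law \cite{hosking}.

We apply this to $V_t$ given $Y^n$. Let $\bar r_t$ be $r_t$ with $X^t$ replaced by $\bar X^t$. With fresh $\bar\xi_t$ and $\bar N_t$, the variable $\bar V_t=\ln(\bar r_t\bar\xi_t)+\bar N_t$ is a conditionally independent copy of $V_t$. For $a>0$,
\[
\E\Big(\ln\frac{a\xi_t}{\bar\xi_t}\Big)_+=\int_1^\infty\frac{a}{a+u}\,\frac{du}{u}=\ln(1+a).
\]
Also $\E(N_t-\bar N_t)_+\le b$. Therefore
\begin{equation}
\E(V_t-\bar V_t)_+\le\E\ln\frac{r_t+\bar r_t}{\bar r_t}+b. \label{eq:gini}
\end{equation}

Let $J_t=I(X^n;Y_t|\bar X^n,Y^{t-1})$, so that $\sum_tJ_t=(n+1)J$. The pair $(\bar X^n,Y^n)$ has the law of $(X^n,Y^n)$, and $Q$ is causal. Hence $\bar r_t(\cdot)$ is the $\mu_t$-density of $Y_t$ given $(\bar X^n,Y^{t-1})$. Since $J_t<\infty$, the law of $Y_t$ given $(X^n,\bar X^n,Y^{t-1})$ also has a $\mu_t$-density. Call its value at $Y_t$ $q_t$, so that $\E\log(q_t/\bar r_t)=J_t$.

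The functions $r_t(\cdot)$ and $\bar r_t(\cdot)$ are probability densities determined by $(X^n,\bar X^n,Y^{t-1})$. Thus $\E[(r_t+\bar r_t)/q_t]\le2$, and Jensen's inequality gives
\[
\E\log\frac{r_t+\bar r_t}{\bar r_t}=J_t+\E\log\frac{r_t+\bar r_t}{q_t}\le J_t+1 .
\]
Combine this with \eqref{eq:gini} and $h(V^n|Y^n)\le\sum_th(V_t|Y^n)$. Jensen's inequality over $Y^n$ and $t$ yields
\begin{equation}
\bar h\le\log\big(e^2[(J+1)\ln2+b]\big). \label{eq:hJ}
\end{equation}

\textbf{Bounding $\bar h$ by $I$.} By \eqref{eq:small} with $\phi=1$, we have $\E(V_t)_-\le m_-\triangleq1+b$. The average of $\E V_t$ over $t$ is $I\ln2-\gamma$, so the average of $\E(V_t)_+$ is at most $m_+\triangleq I\ln2+m_-$. Fix $\epsilon=10^{-7}$, and put $\alpha_+=(1+\epsilon)m_+$ and $\alpha_-=(1+1/\epsilon)m_-$. Then $m_+/\alpha_++m_-/\alpha_-=1$. Gibbs' inequality with the density $e^{-v_+/\alpha_+-v_-/\alpha_-}/(\alpha_++\alpha_-)$ gives $\bar h\le\log(e(\alpha_++\alpha_-))$. Together with \eqref{eq:hJ}, this shows that
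\begin{equation}
\bar h\le\log\big(e(1+\epsilon)(\min\{I,eJ\}+A_b)\ln2\big) \label{eq:hmin}
\end{equation}
for a constant $A_b$ that depends only on $b$.

\textbf{Proof of \eqref{eq:a}.} Take $b=0$, and let $S$ be the sum of the weights of all candidates at time $t$. By \eqref{eq:w} and Campbell's formula, $\E S=1$. Give each candidate of weight $w>0$ the length $\lceil\log(S/w)\rceil$. These lengths satisfy Kraft's inequality, and the selected candidate almost surely has positive weight. Since $\ln S\le S-1$, we get $\E\ell(M_t)\le\E\lambda_t+1$. Now \eqref{eq:ideal} and \eqref{eq:hJ} give \eqref{eq:a}, because $1+(2-\gamma)\log e+\log\ln2<2.53$.

\textbf{Proof of \eqref{eq:b}.} Take $b$ large. In this step, $o(1)$ denotes quantities that depend only on $b$ and vanish as $b\to\infty$. The density $g$ is $(1/b)$-flat and at most $1/(2b)$. So is $f_t(y,\cdot)/\phi_t(y)$ whenever $0<\phi_t(y)<\infty$.

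Put $\theta=\epsilon-\log(2\ln2)>-1$ and $\omega(x)=\lceil x\rceil-x$. Assign the provisional lengths
\[
\ell_0(y,\tau)=\lceil\theta-\log w_t(y,\tau)\rceil_+ ,
\]
and now let $S$ be the sum of $2^{-\ell_0}$ over all candidates. We use the lengths $\ell_0+\lceil\log S\rceil_+$, which always satisfy Kraft's inequality.

We first show that the correction is negligible. Condition on $(U^{t-1},N_t)$. For each $y$, substitute $v=\ln\tau+N_t$ and apply Proposition~\ref{prop:flat}. As $\int_0^12^{-u}du=1/(2\ln2)$,
\[
\E S\le2^{-\theta}\!\iint w_t\,2^{-\omega(\theta-\log w_t)}d\mu_t\,d\tau\le2^{-\epsilon}\beta(1/b).
\]
For large $b$, this is at most $s_0\triangleq2^{-\epsilon/2}<1$. By \eqref{eq:w},
\[
\operatorname{var}S\le\iint\min\Big\{1,\frac{\phi_t(y)}{b\tau}\Big\}^2d\mu_t\,d\tau=\frac2b .
\]
When $S>1$, we have $\lceil\log S\rceil\le S\le(S-s_0)/(1-s_0)$. Hence $\E\lceil\log S\rceil_+\le\sqrt{2/b}/(1-s_0)=o(1)$.

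The provisional length of the selected point is at most
\[
\lambda_t+\theta+\omega(\lambda_t+\theta)+(\lambda_t+\theta)_- .
\]
By \eqref{eq:small} and \eqref{eq:w}, the last term has mean at most $(\log e)/b$. For the term with $\omega$, condition on $(X^n,Y_t,U^{t-1},N_t)$, which leaves $\xi_t\sim\mathrm{Exp}(1)$. By flatness, $\lambda_t+\theta=c+\log\xi_t+\chi$, where $c$ is a constant and $|\chi|\le\chi_b\triangleq|\log\xi_t|/b$. Since the ceiling is monotone,
\[
\omega(\lambda_t+\theta)\le\omega(c+\log\xi_t+\chi_b)+2\chi_b .
\]
By Scheff\'e's lemma, $\log\xi_t+\chi_b$ converges to $\log\xi_t$ in total variation. So the right-hand side has mean at most $\E\omega(c+\log\xi_t)+o(1)$, uniformly in $c$.

Off the integers, $\omega(x)=\frac12+\sum_{j\ge1}\sin(2\pi jx)/(\pi j)$, with bounded partial sums. Also $|\E\xi_t^{\,\mathrm iu}|^2=\pi u/\sinh(\pi u)$ for real $u\ne0$, by the reflection formula for the gamma function. With $x_j=2\pi^2j/\ln2$, it follows that
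\[
\E\omega(c+\log\xi_t)-\frac12\le\sum_{j\ge1}\frac1{\pi j}\sqrt{\frac{x_j}{\sinh x_j}}<1.6\cdot10^{-6}.
\]
Altogether,
\[
\E\ell(M_t)\le\E\lambda_t+\theta+\tfrac12+1.6\cdot10^{-6}+o(1).
\]
By \eqref{eq:ideal} and \eqref{eq:hmin}, the rate exceeds $I+\log(\min\{I,eJ\}+A_b)$ by at most
\[
c_\star+\epsilon+\log(1+\epsilon)+1.6\cdot10^{-6}+o(1).
\]
Fixing one sufficiently large $b$ and taking $A=A_b$ proves \eqref{eq:b}. Letting $I(Q)\downarrow\Rna$ over $Q\in\mathcal Q$ proves \eqref{eq:c}.
\end{IEEEproof}

\begin{remark}[Relation to existing achievability bounds]
For one frame and $b=0$, our weights are those of \cite[Thm.~5]{flamich}, and \eqref{eq:ideal} equals the exponential functional information of \cite{liopt} plus $\log e$. Applying those results frame by frame gives $\sum_th(V_t|Y^t)$ in place of $h(V^n|Y^n)$, which is never smaller. As in bits-back coding \cite{hinton}, our code recovers part of the overhead later. Remark~\ref{rem:sep} shows that the saving can be unbounded.

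The explicit bound \eqref{eq:a} improves on $I+\log(I+4)+1.24$ whenever $J+1\le0.4(I+4)$. We have not computed $A$, so we claim \eqref{eq:c} as an improvement only at high rate.
\end{remark}

\begin{remark}[The price of integer lengths]
The constant $c_\star$ exceeds Li's entropy constant by $\log\log e-\frac12\approx0.029$. A loss of this size is familiar from average-case studies of lossless codes \cite{narimani}, and Fourier analysis of rounding losses appears in \cite{szp}. Gallager's bound \cite{gallager} would give $0.086$ plus the largest message probability.
\end{remark}

\section{Optimality of the Constant}

Next, we show that $c_\star$ cannot be lowered in either branch of the minimum in \eqref{eq:b}. We adapt the random-subset source of \cite[Thm.~10]{liopt}, adding a tree structure to control $J$ and an argument for integer lengths.

\begin{theorem}[Worst-case lower bounds]\label{thm:lower}
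Fix $n\ge0$, $A\ge1$ and $c<c_\star$. Each of the following holds for some i.i.d.\ finite-alphabet source, some $\{0,1\}$-valued distortion with positive budgets, and inactive perception constraints:
\begin{enumerate}
\item[(i)] $\Rop>\Rna+\log(\Rna+A)+c$;
\item[(ii)] $\Rop>I(Q)+\log(eJ(Q)+A)+c$ for some $Q\in\mathcal Q$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
\textbf{The source.} Fix integers $\kappa\ge1$ and $m\ge2\kappa$. Let $\Lambda$ be integrable with an $\eta$-flat density, $\eta<\ln2$. Put
\[
\Lambda_m=\min\{\Lambda_+,m/2\},\quad L=\lfloor\Lambda_m\rfloor,\quad q=2^{L-\Lambda_m-\kappa}.
\]
Let $Y$ be uniform on $\{0,1\}^m$ and independent of $\Lambda$. Form $B_0$ by including, independently with probability $q$, each string that shares its first $L$ bits with $Y$. Set $B=B_0\cup\{Y\}$.

The frames are i.i.d.\ copies of $B$, with $d(B,y)=\mathbf 1\{y\notin B\}$ and $D_t=m^{-2}$. To make perception inactive, embed both alphabets in $\mathbb R$ and use total variation with $P_t=1$. The memoryless channel $Q=P_{Y|B}$ is feasible.

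\textbf{Information quantities.} The probability of a value of $B$ given $Y=y$ is the same for all $y$ in that set. Hence $Y$ is uniform on $B$ given $B$. It is uniform on $B\cap\bar B$ given $(B,\bar B)$, where bars denote a conditionally independent copy given $Y$. Thus
\[
I(Q)=\E\log\frac{2^m}{|B|},\qquad J(Q)=\E\log\frac{|\bar B|}{|B\cap\bar B|}.
\]
Given $(\Lambda,\bar\Lambda)$, the sizes $|B|$ and $|B\cap\bar B|$ have the form $Z=1+\mathrm{Bin}(N-1,\alpha)$. The parameters $(N,\alpha)$ are $(2^{m-L},q)$ and $(2^{m-\max\{L,\bar L\}},q\bar q)$, respectively. Such a variable satisfies $\E[1/Z]\le1/(N\alpha)$. Also $\E[|\bar B|\,|\,\bar\Lambda]\le2^{m-\bar L+1}\bar q$, since $m\ge2\kappa$. Jensen's inequality, with $q\ge2^{-\kappa-1}$ and $(L-\bar L)_+\le(\Lambda-\bar\Lambda)_++1$, gives
\begin{equation}
I(Q)\le\E\Lambda_++\kappa,\quad J(Q)\le\E(\Lambda-\bar\Lambda)_++\kappa+3. \label{eq:IJ}
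\end{equation}

\textbf{Reduction to a scalar.} Let $T=(2^\kappa-1)2^\Lambda\xi$, with an independent $\xi\sim\mathrm{Exp}(1)$. Consider a fixed set $C$ of at most $a$ strings. Given $\Lambda$, on average at most $a2^{-L}$ of them share their first $L$ bits with $Y$. By Jensen's inequality and $-\ln(1-q)\le q/(1-2^{-\kappa})$,
\[
\Pr(B_0\cap C=\emptyset\,|\,\Lambda)\ge(1-q)^{a2^{-L}}\ge\exp\Big(-\frac{a2^{-\Lambda_m}}{2^\kappa-1}\Big).
\]
Consequently,
\begin{equation}
\Pr(B\cap C=\emptyset)\ge\Pr(T>a)-\Pr(\Lambda>\tfrac m2)-a2^{-m}. \label{eq:miss}
\end{equation}

Let $R_m$ be the infimum of the expected length over one-frame codes with a fixed prefix-free codebook, a deterministic decoder and distortion at most $1/m$. In a sequential code, $(M^{t-1},K)$ and the decoder's private randomness are independent of $X_t$. Given these, stage $t$ is a one-frame code. By Markov's inequality, its distortion is at most $1/m$ with probability at least $1-1/m$. Hence $\Rop\ge(1-1/m)R_m$.

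If a code counted in $R_m$ has $a_j\le2^j$ words of length at most $j$, then \eqref{eq:miss} gives
\[
\Pr(\ell>j)\ge\Pr(T>a_j)-\Pr(\Lambda>\tfrac m2)-2^{j-m}-\tfrac1m .
\]
Take nearly optimal codes along a subsequence that attains $\liminf R_m$ and on which every $a_j$ is eventually constant. For the limiting values $a_j$, put $\ell^*(\tau)=\inf\{j\ge0:\tau\le a_j\}$. By Fatou's lemma and Kraft's inequality,
\[
\liminf_{m\to\infty}\Rop\ge\E\ell^*(T),\qquad\int_0^\infty2^{-\ell^*(\tau)}d\tau\le1 .
\]

\textbf{Integer lengths.} We may assume $\E\ell^*(T)<\infty$. The variable $V=\ln T$ has an $(\eta/\ln2)$-flat density $f$. Let $\zeta=\log(e^V/f(V))$, so that $2^{-\zeta}$ is the density of $T$ evaluated at $T$. Put $u=\ell^*(T)-\zeta-\log\log e$. Kraft's inequality gives $\E2^{-u}\le\log e$.

The convex function $x+2^{-x}$ equals $1$ at $x=-1$ and at $x=0$. It therefore dominates the $1$-periodic extension $\psi$ of its restriction to $[-1,0]$. The function $\psi$ is positive and has mean $\log e-\frac12$. Since $\ell^*(T)$ is an integer, $\psi(u)$ depends only on $\zeta$, and Proposition~\ref{prop:flat} yields
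\[
\E u\ge\frac{\log e-\frac12}{\beta(\eta/\ln2)}-\log e\triangleq-\frac12-\delta(\eta),
\]
where $\delta(\eta)\to0$ as $\eta\to0$. Finally, $\E\zeta=\E\log T+h(V)$ and $h(V)\ge h(\Lambda)+\log\ln2$. Using \eqref{eq:IJ}, we obtain
\begin{align}
\liminf_{m\to\infty}\big(\Rop-I(Q)\big)&\ge h(\Lambda)-\gamma\log e-\tfrac12-\E\Lambda_-\notag\\
&\quad+\log(1-2^{-\kappa})-\delta(\eta). \label{eq:low}
\end{align}

\textbf{Choice of $\Lambda$.} Fix $\kappa$ so that $c_\star+\log(1-2^{-\kappa})>c$. In both families below, $\eta\to0$ and $\E\Lambda_-\to0$ as $\sigma\to\infty$.

For (i), let $\Lambda$ have density proportional to $\exp(-x_+/\sigma-x_-/\sigma^{1/3})$. Then $h(\Lambda)\ge\log(e\sigma)$, and \eqref{eq:IJ} gives $\Rna\le I(Q)\le\sigma+\kappa$.

For (ii), let $\Lambda$ be logistic with mean $\sigma^2$ and scale $\sigma$. Then $h(\Lambda)=\log(e^2\sigma)$, and \eqref{eq:IJ} gives $J(Q)\le\sigma+\kappa+3$.

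In each case, the claim follows from \eqref{eq:low} by taking first $\sigma$ and then $m$ large enough.
\end{IEEEproof}

\section{Case Study: Metric Distortions}\label{sec:metric}

Let $\hat{\mathcal X}_t$ carry a separable metric $\rho$ that generates its Borel sets. Throughout this section, we assume that
\begin{equation}
\mathcal X_t\subseteq\hat{\mathcal X}_t,\qquad d=\rho^s,\ s\ge1,\qquad \mathsf D(\nu,\nu)=0\ \ \forall\nu. \label{eq:metric}
\end{equation}
No convexity or continuity of $\mathsf D$ is needed. A metric space has \emph{doubling dimension at most $k$} if each of its closed balls can be covered by at most $2^k$ of its closed balls of half the radius. We show that the residual information of every nearly optimal test channel is then $O(k+1)$, however large its rate.

\begin{theorem}[Rate-independent gap]\label{thm:dim}
Assume \eqref{eq:metric}, $D_t>0$, $P_t\ge0$ and $\Rna<\infty$. The source and the horizon are arbitrary.
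\begin{enumerate}
\item[(i)] If every $\mathcal X_t$ has doubling dimension at most $k$, then
\[
\Rop\le\Rna+\log(k+1)+4.7 .
\]
\item[(ii)] If $\hat{\mathcal X}_t\subseteq\mathbb R^p$ and $d$ is the squared error, then
\[
\Rop\le\Rna+\log\big(1+\tfrac p2\log5\big)+2.53 .
\]
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
\textbf{A comparison channel.} We combine posterior sampling \cite{blau} with the comparison argument of \cite{ziv,zf}. Let $W_t$ be a function of $X_t$ and of fresh noise. Draw $\tilde X_t$ from $P_{X_t|W^t}$ using fresh randomness. This defines a causal test channel. Given $(W^{t-1},\tilde X^{t-1})$, both $X_t$ and $\tilde X_t$ have law $P_{X_t|W^{t-1}}$. Averaging over $W^{t-1}$ shows that the channel has perfect realism. If it also satisfies \eqref{eq:dist}, then
\[
(n+1)\Rna\le I(X^n;W^n)\le I(X^n;\bar X^n)+I(X^n;W^n|\bar X^n),
\]
where $\bar X^n$ is the posterior sample of any $Q\in\mathcal Q$. Choose $Q$ with $I(Q)\le\Rna+\varepsilon$. Then \eqref{eq:J} gives
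\begin{equation}
J(Q)\le\varepsilon+\frac{I(X^n;W^n|\bar X^n)}{n+1}. \label{eq:comp}
\end{equation}
It remains to choose $W_t$. We take it constant if $D_t=\infty$.

\textbf{Part (i).} Let $a=D_t^{1/s}/2$. Take a maximal subset of $\mathcal X_t$ with pairwise distances greater than $a$. This net is countable; let $W_t$ be its first point within distance $a$ of $X_t$. Almost surely $\rho(X_t,\tilde X_t)\le2a$, so \eqref{eq:dist} holds.

The pair $(\bar X_t,\hat X_t)$ has the law of $(X_t,\hat X_t)$, so $\E\rho(X_t,\bar X_t)\le2D_t^{1/s}=4a$. Let $G=\lceil\log(1+\rho(X_t,\bar X_t)/a)\rceil$. Then $\E G\le\log10$, and comparison with the geometric law gives $H(G)\le3.38$.

The point $W_t$ lies in the ball of radius $2^Ga$ around $\bar X_t$. This ball is covered by at most $2^{k(G+1)}$ balls of radius $a/2$, each containing at most one net point. Hence
\[
H(W_t|\bar X_t)\le H(G)+k\,\E[G+1]\le3.38+4.33k .
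\]
By \eqref{eq:comp}, $J(Q)+1\le4.38(k+1)+\varepsilon$. Apply \eqref{eq:a} and let $\varepsilon\downarrow0$.

\textbf{Part (ii).} Let $W_t=X_t+Z_t$, where $Z_t$ is centered white Gaussian noise with $\E\|Z_t\|^2=D_t/2$. Conditionally i.i.d.\ vectors $E,E'$ satisfy $\E\|E-E'\|^2\le2\E\|E\|^2$. Applied to $X_t-W_t$ and $\tilde X_t-W_t$ given $W^t$, this proves \eqref{eq:dist}. Applied to $X_t-\hat X_t$ and $\bar X_t-\hat X_t$ given $\hat X^n$, it gives $\E\|X_t-\bar X_t\|^2\le2D_t$. Thus $\E\|W_t-\bar X_t\|^2\le5\E\|Z_t\|^2$, and the Gaussian maximum-entropy bound gives
\begin{align*}
I(X^n;W^n|\bar X^n)&\le\sum_{t:D_t<\infty}\big[h(W_t-\bar X_t)-h(Z_t)\big]\\
&\le(n+1)\tfrac p2\log5 .
\end{align*}
The claim follows from \eqref{eq:comp} and \eqref{eq:a}.
\end{IEEEproof}

For scalar frames under squared error, part (ii) gives a gap below $3.65$ bits, whereas the gap in \eqref{eq:sh} is at least $3.76$ bits and grows with the rate. This covers the Gauss--Markov model of \cite{sh}, but requires neither Gaussianity nor the Markov property. Part (i) involves only the source alphabet, so the ambient space may be infinite-dimensional. Its dependence on $k$ cannot be improved beyond an additive constant.

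\begin{proposition}[Tightness, including perfect realism]\label{prop:tight}
For all integers $k\ge1$ and $n\ge0$, there are a source and distortion budgets as in Theorem~\ref{thm:dim}(i) such that $\Rop\ge\Rna+\log(k+2)-2.45$ for all $P_t\ge0$.
\end{proposition}
\begin{IEEEproof}
Let the frames be i.i.d.\ uniform on $\mathcal X_t=\hat{\mathcal X}_t=\{0,1\}^k$. Take $d(x,y)=\rho(x,y)=\max\{i:x_i\ne y_i\}$, with $\rho(x,x)=0$. The space has $2^k$ points, so its doubling dimension is at most $k$.

Exactly $2^{i-1}$ points lie at distance $i\in\{1,\ldots,k\}$ from a given point. So $Q_0(y|x)=2^{-\rho(x,y)}/(1+k/2)$ is a channel. Its output is uniform, and its memoryless use has perfect realism. Let every $D_t$ equal its distortion $D$. Then $\Rna\le k-D-\log(1+k/2)$.

For any code, condition on $(M^{t-1},K)$ and on the decoder's private randomness. A ball of radius $r$ has at most $2^r$ points. A union bound over codewords and Kraft's inequality give
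\[
\Pr\big(\ell(M_t)+\rho(X_t,\hat X_t)\le u\big)\le2^{u-k},\qquad u\in\mathbb R .
\]
Integrating over $u\le k$ yields $\E\ell(M_t)\ge k-D-\log e$. The claim follows since $1+\log e<2.45$.
\end{IEEEproof}

\begin{remark}[Frame-by-frame codes cannot give \eqref{eq:a}]\label{rem:sep}
Let $X_0=X_1$ be uniform on $\{0,1\}^k$. Draw $\hat X_0$ from $Q_0$ and set $\hat X_1=X_1$. Then $I=k/2$ and $J=0$, so our excess is at most $2.53$ bits per frame. Now suppose that, as in \cite{sh}, the second codebook depends only on $\hat X_0$ and fresh common randomness. The first frame costs at least $k-D-\log e$ bits. The second costs at least $H(X_0|\hat X_0)=D+\log(1+k/2)$ bits. For this test channel, the excess per frame is therefore at least $\frac12\log(k+2)-1.23$, whichever one-shot lemma is used.
\end{remark}

\section{Conclusion}

We bounded the one-shot gap of sequential compression with unlimited common randomness by the logarithm of the residual information, and we located the best high-rate constant for prefix-free codes within $2\cdot10^{-6}$ bits. Since the codes reproduce the test channel exactly, they preserve every conditional perception constraint. For the metric distortions of Section~\ref{sec:metric}, the gap is bounded in terms of the dimension of the source alphabet alone. A small explicit value of $A$, and a converse that is tight for each individual source, remain open.

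\begin{thebibliography}{99}
\bibitem{blau} Y. Blau and T. Michaeli, ``Rethinking lossy compression: The rate-distortion-perception tradeoff,'' in \emph{Proc. ICML}, 2019.
\bibitem{saleh} S. Salehkalaibar, B. Phan, J. Chen, W. Yu, and A. Khisti, ``On the choice of perception loss function for learned video compression,'' in \emph{Proc. NeurIPS}, 2023.
\bibitem{gorbunov} A. K. Gorbunov and M. S. Pinsker, ``Nonanticipatory and prognostic epsilon entropies and message generation rates,'' \emph{Probl. Inf. Transm.}, vol. 9, no. 3, 1973.
\bibitem{sh} P. A. Stavrou and Z. He, ``Sequential lossy compression with causal conditional perception,'' arXiv:2609.08611, 2026.
\bibitem{lieg} C. T. Li and A. El Gamal, ``Strong functional representation lemma and applications to coding theorems,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, no. 11, 2018.
\bibitem{lilayer} C. T. Li, ``Discrete layered entropy, conditional compression and a tighter strong functional representation lemma,'' arXiv:2501.13736.
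\bibitem{atay} E. U. Atay, V. Chandrasekaran, and V. Kostina, ``Rate-cost tradeoffs in nonlinear control,'' arXiv:2604.20369, 2026.
\bibitem{ziv} J. Ziv, ``On universal quantization,'' \emph{IEEE Trans. Inf. Theory}, vol. 31, no. 3, 1985.
\bibitem{zf} R. Zamir and M. Feder, ``On universal quantization by randomized uniform/lattice quantizers,'' \emph{IEEE Trans. Inf. Theory}, vol. 38, no. 2, 1992.
\bibitem{soc} P. A. Stavrou, J. {\O}stergaard, and C. D. Charalambous, ``Zero-delay rate distortion via filtering for vector-valued Gaussian sources,'' arXiv:1810.00298, 2018.
\bibitem{kh} V. Kostina and B. Hassibi, ``Rate-cost tradeoffs in control,'' \emph{IEEE Trans. Autom. Control}, vol. 64, no. 11, 2019.
\bibitem{hill} S. Hill, F. Alajaji, T. Linder, and G. Flamich, ``Rejection sampling is optimal for relative entropy coding,'' arXiv:2604.23076, 2026.
\bibitem{flamich} G. Flamich, S. Hill, F. Alajaji, and T. Linder, ``Functional information, optimal channel simulation and lossy source coding,'' arXiv:2611.20279, 2026.
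\bibitem{liopt} C. T. Li, ``The optimal constant for one-shot channel simulation and strong functional representation lemma,'' arXiv:2611.13397, 2026.
\bibitem{last} G. Last and M. Penrose, \emph{Lectures on the Poisson Process}. Cambridge Univ. Press, 2017.
\bibitem{hosking} J. R. M. Hosking, ``Distributions with maximum entropy subject to constraints on their L-moments or expected order statistics,'' \emph{J. Statist. Plann. Inference}, vol. 137, 2007.
\bibitem{hinton} G. E. Hinton and D. van Camp, ``Keeping the neural networks simple by minimizing the description length of the weights,'' in \emph{Proc. COLT}, 1993.
\bibitem{narimani} H. Narimani and M. Khosravifard, ``A new code for encoding all monotone sources with a fixed large alphabet size,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, 2020.
\bibitem{szp} W. Szpankowski, ``Asymptotic average redundancy of Huffman (and other) block codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 46, no. 7, 2000.
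\bibitem{gallager} R. G. Gallager, ``Variations on a theme by Huffman,'' \emph{IEEE Trans. Inf. Theory}, vol. 24, no. 6, 1978.
\end{thebibliography}

\end{document}
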